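\documentclass[a4paper,12pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amsthm,amssymb,bm}
\usepackage[ruled]{algorithm2e}
\usepackage[round]{natbib}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\renewcommand{\theassumption}{\Alph{assumption}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bt}{\bm{\theta}}
\newcommand{\bT}{\bm{\Theta}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Minimax Rates for Byzantine-Robust Sparse Softmax Regression under Arbitrary Label Skew}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
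\maketitle

\begin{abstract}
We consider sparse softmax regression with $f$ Byzantine workers when every worker has its own feature distribution and class counts, and may hold only a few of the $K$ classes. We show that the minimax error for the contrast between two classes is the cost of a flow in the network that joins each worker to its classes. The cost combines the energy of the flow, which measures sampling error, with its congestion, which measures contamination. Our lower bound holds for every allocation of classes and every protocol. When the nonzero counts are large enough and $K\log K+\log\log N\lesssim s\log(ed/s)$, a one-round algorithm that does not know $f$ attains it within a factor $O(\sqrt{\log(e+f)})$, up to the exact breakdown point. This factor cannot be removed in general, and it becomes a constant when the optimal flow is spread over enough workers. We also treat support recovery, arbitrarily small local samples and polynomial-time estimation, and we prove that a restriction on $K$ is necessary.
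\end{abstract}

\section{Introduction}

In distributed classification, the classes are seldom divided evenly among the workers. A hospital sees only some diagnoses, and its patients differ from those of other hospitals. Softmax regression suits such data, because selecting observations by label or by features leaves its slopes unchanged \citep{PP}. A worker that holds two classes can estimate the difference between their coefficient vectors. Two classes that never occur together can be compared through a chain of workers.

Byzantine workers make these comparisons fragile. One false report invalidates a whole chain, and a small fraction of all workers may be a majority of those that hold a given class. The attainable accuracy therefore depends on the entire table $(n_{iu})$, where $n_{iu}$ is the number of observations of class $u$ at worker $i$. We call this table the \emph{allocation}.

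For $m$ identically distributed workers with $n=N/m$ observations each, of which a fraction $\alpha$ are Byzantine, \citet{Wang} give the Frobenius rate $K^{5/2}\sqrt{s\log(Kd)}\,(N^{-1/2}+\alpha n^{-1/2})$. They combine the sparse multinomial analysis of \citet{Tian} with the aggregation rules of \citet{Yin}. They leave three questions open: heterogeneous workers, unknown $\alpha$, and the dependence on $K$. General results on heterogeneous workers bound the dissimilarity of the local losses and give the worst error compatible with that bound \citep{Kar,All,TLA}. \citet{BOBA} treat label skew with shared class-conditional distributions. The global target in these works is the minimizer of the pooled risk. Its error contains a dissimilarity term that persists however large the local samples are.

Network structure has appeared in two separate forms. Without corruption, effective resistance controls estimation from pairwise comparisons \citep{HOS}. With corruption, cut conditions control identifiability in ranking \citep{Aga}, and related conditions control reliable transmission \citep{Dolev} and exact optimization \citep{GV}. To our knowledge, no earlier result gives the minimax error for an arbitrary allocation in the presence of both sampling noise and Byzantine workers.

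We make three contributions. \emph{First}, we characterize this error by a flow problem (Theorems~\ref{thm:upper} and~\ref{thm:lower}). The characterization is explicit in $K$, allows arbitrary label skew together with covariate shift, and is attained without knowledge of $\alpha$. It also gives the signal strength needed for support recovery, with no incoherence condition. \emph{Second}, we examine the two restrictions in the upper bound. The condition on local sample sizes can be dropped at the price of $\sqrt K$ and a logarithm in the sampling term (Theorem~\ref{thm:small}). The condition on $K$ is necessary up to a logarithm (Theorem~\ref{thm:many}). \emph{Third}, we extend the trimmed mean to networks, which gives a polynomial-time entrywise estimator (Theorem~\ref{thm:poly}).

Several ingredients are borrowed. We remove nuisance parameters by the pairing device of \citet{LQ} and debias local estimates as in \citet{JM}. Aggregation uses clipped tests \citep{Huber} in the test-based framework of \citet{Birge}, and is related to regression depth \citep{Gao}. The trade-off between variance and largest influence is classical \citep{Hampel}. The lower bounds use couplings at small Hamming distance, as in \citet{ASZ}.

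Section~\ref{sec:setup} gives the model, Section~\ref{sec:main} the results, and Section~\ref{sec:ex} worked examples. Section~\ref{sec:disc} lists what remains open. The Appendix contains the proofs.

\subsection*{Notations}
Write $[m]=\{1,\dots,m\}$. Workers are indexed by $i$, and classes by $k,l,u,w$. Put $n_i=\sum_u n_{iu}\ge1$ and $N=\sum_i n_i$. Let $n_{\min}$ be the smallest nonzero count, $n_{\max}=\max_i n_i$, and $q$ the largest number of classes at one worker. Throughout, $d,K\ge2$, $1\le s\le d$, $0<\delta\le0.1$, and
\[
D_0=s\log(ed/s),\qquad \Lambda=\log(dN/\delta).
\]
Positive constants $c,C$, including those hidden in $\lesssim$ and $\asymp$, may change between lines. They depend only on $B$ and $\kappa$ in Assumption~\ref{asA}.

\begin{definition}[Unit flow]
A unit flow from class $k$ to class $l\ne k$ is a matrix $F\in\R^{m\times K}$ with $F_{iu}=0$ whenever $n_{iu}=0$, and
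\[
\textstyle\sum_u F_{iu}=0,\qquad \sum_i F_{iu}=\mathbf 1(u=k)-\mathbf 1(u=l).
\]
A positive $F_{iu}$ is flow from class $u$ into worker $i$. The load and the throughput of worker $i$ are
\[
\lambda_i=\Big(\sum_{u:\,n_{iu}>0}F_{iu}^2/n_{iu}\Big)^{1/2},\qquad \phi_i=\frac12\sum_u|F_{iu}|.
\]
The flow avoids $S\subseteq[m]$ if its rows in $S$ vanish.
\end{definition}

\begin{definition}[Flow cost]
For an integer $g\ge0$ and $D\ge1$, with $\min\emptyset=\infty$, let
\begin{equation}\label{eq:rho}
\rho_{kl}(g,D)=\max_{|S|\le g}\ \min_{F\text{ avoids }S}\Big\{\sqrt D\,\|\lambda\|_2+(g-|S|)\|\lambda\|_\infty\Big\}.
\end{equation}
\end{definition}

The energy $\|\lambda\|_2^2$ alone has as its minimum the effective resistance between $k$ and $l$ for conductances $n_{iu}$. Minimizing the congestion $\|\lambda\|_\infty$ alone is a maximum-flow problem. In~\eqref{eq:rho}, one flow has to keep both small.

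\section{Problem Setup}\label{sec:setup}

All observations are independent. Those of class $u$ at worker $i$ have law
\begin{equation}\label{eq:model}
P_{iu}(dx)\propto\exp\big(\ip{\bt_u^\star}{x}\big)\,\nu_i(dx),\qquad x\in\R^d,
\end{equation}
where the measures $\nu_i$ are unknown and unrelated. This is the law, given the labels, of softmax data with common slopes $\bT^\star=(\bt_1^\star,\dots,\bt_K^\star)$ and with intercepts and feature distributions that vary across workers. The server knows the allocation. Class $K$ is the reference, so $\bt_k^\star$ is itself the contrast $\bt_k^\star-\bt_K^\star$.

\begin{assumption}\label{asA}
There are constants $B,\kappa\ge1$ such that:
\begin{itemize}
\item[(A1)] $\bT^\star\in\Omega:=\{\bT:\ \bt_K=0,\ \max_u\|\bt_u\|_0\le s,\ \max_u\|\bt_u\|_2\le B\}$.
\item[(A2)] If $n_{iu}>0$ and $x\sim P_{iu}$, then $\operatorname{Cov}(x)\succeq\kappa^{-1}I$ and $\E e^{\ip{b}{x-\E x}}\le e^{\kappa\|b\|_2^2/2}$ for all $b\in\R^d$.
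\end{itemize}
\end{assumption}

The adversary knows the model parameters and all data. It then chooses at most $f=\alpha m$ workers and replaces their messages. The \emph{minimax error} $\cR_{kl}(f)$ is the infimum of the radii $t$ for which some protocol estimates $\bt_k^\star-\bt_l^\star$ within $\ell_2$ distance $t$ with probability at least $0.9$, for every instance satisfying Assumption~\ref{asA} and every attack. The protocol may know $f$ and may communicate without limit.

\paragraph{Local seminorms.}
For $y,z\in\R^K$, let $\bar z_i=\sum_u n_{iu}z_u/n_i$ and
\[
\ip{z}{y}_i=\sum_u n_{iu}(z_u-\bar z_i)y_u=\frac1{2n_i}\sum_{u,w}n_{iu}n_{iw}(z_u-z_w)(y_u-y_w).
\]
The seminorm $a_i(z)=\ip zz_i^{1/2}$ measures how well worker $i$ can detect a shift of the classes by $z$. By Cauchy--Schwarz, every unit flow satisfies
\begin{equation}\label{eq:flow}
z_k-z_l=\sum_{i,u}F_{iu}(z_u-\bar z_i)\le\sum_i\lambda_i a_i(z).
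\end{equation}

\section{Main Results}\label{sec:main}
\subsection{Softmax Regression under Label Skew}

Each worker sends one debiased vector $Y_{iu}\in\R^d$ for each class it holds. This vector estimates $\bt_u^\star$ up to a shift common to the worker's classes (Lemma~\ref{lem:local}). Let $Y_i$ be the $d\times K$ matrix of these vectors, with zero columns for absent classes. The server turns the reports into votes on rank-one changes $vz^\top$ of a candidate $\bT$.

The direction $v$ ranges over a symmetric set $\cV$ of $4s$-sparse unit vectors. In Option~I, $\cV$ contains a $\frac12$-net of the unit sphere of every coordinate subspace of dimension $\min(4s,d)$, and $\log|\cV|\lesssim D_0$. In Option~II, $\cV=\{\pm e_1,\dots,\pm e_d\}$. Let $\cT$ consist of the powers of two in $[(CKN)^{-1},CKN]$, for a large $C$, and put
\[
\cZ=\big\{tz':\ t\in\cT,\ z'\in\{0,1,\dots,4K\}^K\big\},\qquad D=\log\big(2|\cV||\cZ||\cT|/\delta\big).
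\]
For votes $V\in\{0,1\}^m$ and strengths $a\in[0,\infty)^m$, let $\omega_i=c_0\max(a_i,a_i^2)$, where $c_0\in(0,1]$ is a small constant. Define the score
\begin{equation}\label{eq:score}
\Psi(V,a)=\max_{\tau\in\cT}\frac1\tau\Big\{\sum_i\min(\tau,\omega_i)\big(V_i-\tfrac12e^{-\omega_i}\big)-D\Big\}.
\end{equation}
If the candidate is correct, the score is a lower confidence bound on the number of false reports.

\begin{algorithm}[ht]
\caption{One-Round Voting Algorithm}\label{alg}
\KwIn{Allocation, sparsity $s$, confidence level $\delta$, and Option I or II.}
Each worker $i$ sends $Y_i$; Byzantine workers send arbitrary matrices\;
For $\bT\in\Omega$ and $(v,z)\in\cV\times\cZ$, the server sets
\[
V_i(\bT;v,z)=\mathbf 1\big\{\ip{z}{(Y_i-\bT)^\top v}_i\ge \tfrac12a_i(z)^2\big\},\quad
\tilde a_i(z)=a_i(z)\mathbf 1\{a_i(z)\ge m^{-1/2}\}.
\]
\KwOut{$\widehat\bT\in\operatorname{argmin}_{\bT\in\Omega}\max_{v,z}\Psi\big(V(\bT;v,z),\tilde a(z)\big)$.}
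\end{algorithm}

\begin{assumption}\label{asB}
$n_{\min}\ge C_0\,m\,(qs\Lambda)^3$ for a sufficiently large constant $C_0$.
\end{assumption}

This condition makes the local biases negligible. For balanced classes and $\Lambda\asymp\log d$, it is weaker than the requirement $n\gtrsim mK^{12}s^4\log^6(d)\log(Kd)$ of \citet{Wang}.

\begin{theorem}\label{thm:upper}
Under Assumptions~\ref{asA} and~\ref{asB}, with probability at least $1-\delta$, Option~I satisfies, for all $k\ne l$ and all integers $h\ge0$,
\begin{equation}\label{eq:upper}
\big\|(\widehat\bt_k-\widehat\bt_l)-(\bt_k^\star-\bt_l^\star)\big\|_2\le C\sqrt{\log\Big(e+\frac f{h+1}\Big)}\;\rho_{kl}(2f+h,D),
\end{equation}
where $D\lesssim D_0+K\log K+\log\log N+\log(1/\delta)$. Option~II satisfies the same bound in the $\ell_\infty$ norm, with $\log d$ in place of $D_0$.
\end{theorem}

\begin{theorem}\label{thm:lower}
For every allocation, every $f$ and all $k\ne l$,
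\[
\cR_{kl}(f)\ge c\min\{1,\rho_{kl}(2f,D_0)\}.
\]
\end{theorem}

Taking $h=0$ and $h=f$, and noting that the zero estimator has error at most $2B$, gives the characterization.

\begin{corollary}\label{cor:minimax}
Suppose that Assumption~\ref{asB} holds with $\delta=0.1$ and that $K\log K+\log\log N\lesssim D_0$. Then
\[
\min\{1,\rho_{kl}(2f,D_0)\}\lesssim\cR_{kl}(f)\lesssim\min\big\{1,\ \sqrt{\log(e+f)}\,\rho_{kl}(2f,D_0),\ \rho_{kl}(3f,D_0)\big\}.
\]
\end{corollary}

\begin{remark}[Matching up to constants]\label{rem:const}
Suppose a flow has $6f\|\phi\|_\infty\le1$. In a decomposition into paths, any $3f$ workers meet paths of total weight at most $\frac12$. Discarding these paths and rescaling gives
$\rho_{kl}(3f,D)\le2(\sqrt D\|\lambda\|_2+3f\|\lambda\|_\infty)$.
If the minimizer below meets this throughput condition, Corollary~\ref{cor:minimax} therefore becomes
\[
\cR_{kl}(f)\asymp\min\Big\{1,\ \min_F\big(\sqrt{s\log(ed/s)}\,\|\lambda\|_2+f\|\lambda\|_\infty\big)\Big\}.
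\]
\end{remark}

\begin{remark}[Breakdown]
By Menger's theorem, $\rho_{kl}(2f,D)$ is finite exactly when $k$ and $l$ are joined by $2f+1$ chains, no two of which share a worker. Multiply all counts by $n\to\infty$. The minimax error tends to zero if these chains exist, and otherwise stays above a constant.

Near breakdown, the logarithm in~\eqref{eq:upper} is needed. Take $K=2$, all counts equal to $n\ge\log m$, and $m$ large with $m-2f\asymp\sqrt m\ge D_0$. Then $\rho_{12}(2f,D_0)\asymp n^{-1/2}$. Two Gaussian instances at distance $c\sqrt{\log(m)/n}$ can be coupled so that the workers' data agree independently, each with probability at least $m^{-1/4}$. Lemma~\ref{lem:couple} then gives $\cR_{12}(f)\gtrsim\sqrt{\log(m)/n}$.
\end{remark}

\subsubsection{Sparsity recovery}

\begin{corollary}\label{cor:support}
Under Assumptions~\ref{asA} and~\ref{asB}, let $t$ be the right side of~\eqref{eq:upper} for Option~II. Keep the entries of $\widehat\bt_k-\widehat\bt_l$ that exceed $t$ in absolute value. With probability at least $1-\delta$, no zero entry of $\bt_k^\star-\bt_l^\star$ is selected, and every entry of magnitude above $2t$ is selected with the correct sign.

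Conversely, let $d\ge4$. No protocol recovers the support with probability $0.9$ uniformly over contrasts whose nonzero entries have magnitude at least $c\min\{1,\rho_{kl}(2f,\log d)\}$.
\end{corollary}

The selection threshold uses a bound on $f$, although $\widehat\bT$ does not.

\subsection{Small Local Samples and Many Classes}

The next result allows any counts, such as two observations per worker.

\begin{theorem}\label{thm:small}
Under Assumption~\ref{asA} alone, suppose that the workers send their observations. There is an estimator, not depending on $f$, that with probability at least $1-\delta$ satisfies~\eqref{eq:upper} for all $k\ne l$ and all $h\ge0$, with $D=Ks\Lambda$.
\end{theorem}

The term $K\log K$ in Theorem~\ref{thm:upper} cannot be reduced below the order $K$.

\begin{theorem}\label{thm:many}
For every $K\ge6$ and $n\ge1$, there are a number $f$ and an allocation with $m\le K^2$, $q=2$ and $n_{\min}=n$ such that
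\[
\cR_{1K}(f)\ge c\sqrt{K/D_0}\;\rho_{1K}(3f,D_0).
\]
\end{theorem}

In this allocation, one precise worker lies in series with many imprecise ones. It can hide a false report within their sampling error, which is far larger than its own.

\subsection{A Trimmed Mean for Networks}

The \emph{interquartile mean} of a weighted sample with quantile function $Q$ is $2\int_{1/4}^{3/4}Q$. Fix a unit flow and cancel its cycles, which increases no $|F_{iu}|$. For an ordered class pair $e=(u,w)$, put $F_{ie}=F_{iu}^+F_{iw}^-/\phi_i$, with $0/0=0$, and $F_e=\sum_iF_{ie}$. The numbers $F_e$ form an acyclic unit flow on the classes. Decompose it into at most $K^2$ paths $P$, with weights $F_P$ summing to one.

For $v\in\cV$ and $F_e>0$, let $T_e$ be the interquartile mean of the reports $\ip{v}{Y_{iu}-Y_{iw}}$ with weights $F_{ie}/F_e$. Let $T(v)$ be the interquartile mean of the path sums $\sum_{e\in P}T_e$ with weights $F_P$.

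\begin{theorem}\label{thm:poly}
Suppose that Assumptions~\ref{asA} and~\ref{asB} hold and $f\|\phi\|_\infty\le1/64$. With probability at least $1-\delta$,
\[
\max_{v\in\cV}\big|T(v)-\ip{v}{\bt_k^\star-\bt_l^\star}\big|\lesssim\sqrt{\log(|\cV|/\delta)}\,\|\lambda\|_2+\frac{(f+K^2)\|\phi\|_\infty}{\sqrt{n_{\min}}}.
\]
Under Option~II, the estimator takes time polynomial in $N$, $d$, $K$ and $1/\delta$.
\end{theorem}

\begin{remark}\label{rem:poly}
Suppose $n_{\max}\asymp n_{\min}$, $f\ge K^2$ and $\rho_{kl}(2f,D_0)\le1/(16\sqrt{n_{\max}})$. Choose $F$ by the convex program in~\eqref{eq:rho} with $S=\emptyset$, $g=2f$ and $D=D_0$. Since $\phi_i\le\sqrt{n_i}\lambda_i/2$, Theorem~\ref{thm:poly} applies, and for $\delta=0.1$ its bound is $O(\rho_{kl}(2f,D_0))$. Under Option~I, the $2s$-sparse vector that best fits the numbers $T(v)$ in the maximum norm then matches Theorem~\ref{thm:lower}, however large $K$ is relative to $D_0$. With $\log d$ in place of $D_0$, Option~II attains the lower bound of Corollary~\ref{cor:support} in polynomial time.
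\end{remark}

\section{Examples}\label{sec:ex}

\subsection{Effect of the number of classes per worker}
Let each worker hold $n/q$ observations from each of $q\ge2$ classes, with all $q$-subsets equally frequent. Assume $\alpha\le q/(12K)$. Let $\Pi_i$ be the orthogonal projection onto zero-sum vectors supported on the classes of worker $i$. The rows $\frac{K-1}{m(q-1)}\Pi_i(e_k-e_l)$ form a unit flow to which Remark~\ref{rem:const} applies. Conversely, every flow leaves class $k$ through the $mq/K$ workers that hold it. These two facts give
\[
\rho_{kl}(2f,D)\asymp\rho_{kl}(3f,D)\asymp\sqrt{\frac{KD}N}+\frac{\alpha K}{\sqrt{qn}}.
\]
The pooled information matrix $(n/q)\sum_i\Pi_i$ changes by at most a factor of two as $q$ goes from $K$ to $2$, yet the contamination term grows by $\sqrt{K/2}$. Thus pooled information does not determine robustness.

The homogeneous case is $q=K$. Apply Theorem~\ref{thm:upper} to each pair $\{k,K\}$ separately, with confidence level $\delta/K$. This gives Frobenius error $O\big(K\sqrt{D/N}+\alpha K/\sqrt n\big)$ with $D\lesssim D_0+\log(K\log(N)/\delta)$. Compared with \citet{Wang}, $K$ replaces $K^{5/2}$, and the contamination term is free of $s$ and $d$.

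\subsection{Chains and shortcuts}
Let each pair $\{u,u+1\}$ be held by $M\ge6f$ workers, with $n$ observations per class. Then
\[
\rho_{1K}(2f,D)\asymp\rho_{1K}(3f,D)\asymp n^{-1/2}\big(\sqrt{KD/M}+f/M\big).
\]
The sampling term accumulates along the chain, while the contamination term does not.

Now add $M/K$ workers that hold classes $1$ and $K$, and take $f=M/(6K)$ and $M\ge DK^3$. The flow of least energy, which is optimal without attacks, sends about half of its mass through the new workers. Its cost is of order $n^{-1/2}$, whereas the chain alone costs only $n^{-1/2}/K$ up to a constant. An optimal flow therefore nearly ignores the only workers that observe both classes.

\section{Discussion}\label{sec:disc}

With identically distributed workers, sampling and contamination contribute $N^{-1/2}$ and $\alpha n^{-1/2}$. Under label skew, these become the square root of the energy and the congestion of a single flow. Heterogeneity creates no error floor for the common slopes as long as the classes stay connected after any $2f$ workers are removed.

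The results have several limits. Algorithm~\ref{alg} and the estimator of Theorem~\ref{thm:small} take exponential time, and the polynomial-time estimator is shown to be optimal only in the setting of Remark~\ref{rem:poly}. When $K\gg D_0$, Theorem~\ref{thm:many} shows that~\eqref{eq:rho} cannot describe every allocation, and we do not have a formula that does. We assume that the counts are known and that the adversary may choose workers after seeing the data. The minimax Frobenius error for a general allocation, where one attack must be shared among many contrasts, remains open.

\appendix
\section{Appendix}

\subsection{Proof of Theorem~\ref{thm:upper}}
\begin{proof}
We use Lemmas~\ref{lem:local} and~\ref{lem:vote} below. Condition on $\mathcal G$ and work on the event $\mathcal E$ of Lemma~\ref{lem:local}.

\medskip\noindent\textbf{Step 1: The truth has score at most $f$.}
Fix $v,z,i$ with $a:=a_i(z)\ge m^{-1/2}$, and consider the report before any attack. By Assumption~\ref{asB}, $a\ge\sqrt{C_0}\,\eta$. The weights $G_u=n_{iu}(z_u-\bar z_i)/a$ satisfy $\sum_uG_u=0$ and $\sum_uG_u^2/n_{iu}=1$, so $\sum_u|G_u|/\sqrt{qn_{iu}}\le1$. Lemma~\ref{lem:local} gives
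\[
a^{-1}\ip z{(Y_i-\bT^\star)^\top v}_i=W+R,\qquad |R|\le C\eta\le a/4.
\]
Here $W$ is a linear combination of independent centered variables bounded by one. Its coefficients are at most $C\eta$ in magnitude, and their squares sum to at most $C$.

The vote equals one only if $W\ge a/4$. By Hoeffding's inequality, this has probability at most $e^{-ca^2}$. Let $\varsigma^2=\operatorname{Var}W\le C$. If $\varsigma\le a/8$, Chebyshev's inequality bounds the probability by $1/4$. Otherwise the Berry--Esseen theorem bounds it by
\[
\frac12-\frac a{20\varsigma}+\frac{C\eta}{\varsigma}\le\frac12-ca.
\]
For small $c_0$, these bounds give $\Pp(V_i=1)\le\frac12\exp\{-2c_0\max(a,a^2)\}$.

Apply Lemma~\ref{lem:vote}(a) and a union bound over $\cV\times\cZ$. With overall probability at least $1-\delta$, every score of $\bT^\star$ is at most $f$ after the attack. By minimality, the same holds for $\widehat\bT$.

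\medskip\noindent\textbf{Step 2: Rounding the error.}
Fix $k,l,h$ and $v\in\cV$. Put $y=(\widehat\bT-\bT^\star)^\top v$ and $\Delta=y_k-y_l\le4B$. Every flow has $1=\sum_iF_{ik}\le\sqrt N\|\lambda\|_2$, so
\begin{equation}\label{eq:floor}
\rho_{kl}(g,D)\ge N^{-1/2}.
\end{equation}
We may therefore assume $\Delta>N^{-1/2}$. Choose $t\in\cT$ with $\Delta/(4K)<t\le\Delta/(2K)$.

Truncate the entries of $y$ to $[y_l,y_k]$. Round every gap between consecutive values down to a multiple of $t$, and shift the minimum to zero. The resulting $z$ belongs to $\cZ$ and satisfies
\[
z_k-z_l\ge\Delta/2,\qquad (z_u-z_w)(y_u-y_w)\ge(z_u-z_w)^2\quad\text{for all }u,w.
\]
Hence $\ip zy_i\ge a_i(z)^2$ for all workers at once. Also $a_i(z)\le4B\sqrt N$.

\medskip\noindent\textbf{Step 3: From votes to flows.}
Whatever the report $Y_i$, the statistics defining $V_i(\bT^\star;v,z)$ and $V_i(\widehat\bT;-v,z)$ sum to $\ip zy_i$. So at least one of these votes equals one. Take $S$ from Lemma~\ref{lem:vote}(b), applied with strengths $\tilde a(z)$. For every flow avoiding $S$, inequality~\eqref{eq:flow} gives
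\[
\frac\Delta2\le\sum_{i\notin S}\lambda_i\tilde a_i(z)+\|\lambda\|_2\le CL\big\{\sqrt D\|\lambda\|_2+(2f+h-|S|)\|\lambda\|_\infty\big\},
\]
where $L=\sqrt{\log(e+f/(h+1))}$. Minimizing over flows yields $\Delta\le CL\rho_{kl}(2f+h,D)$. This is trivially true if no such flow exists.

Finally, maximize over $v$. Under Option~II, this gives the $\ell_\infty$ norm of the error. Under Option~I, it gives at least half of the $\ell_2$ norm, since the error is $4s$-sparse.
\end{proof}

\subsection{Technical lemmas}

\begin{lemma}[Local reports]\label{lem:local}
Under Assumptions~\ref{asA} and~\ref{asB}, put $\eta=(qs\Lambda)^{3/2}/\sqrt{n_{\min}}$. The workers can compute reports $Y_{iu}$ from their own data with the following property. There are fixed vectors $o_i$, a $\sigma$-field $\mathcal G$, and an event $\mathcal E\in\mathcal G$ of probability at least $1-\delta/2$ on which, for all $v\in\cV$ and all $n_{iu}>0$,
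\[
\ip v{Y_{iu}-\bt_u^\star-o_i}=\xi_{iu}+R_{iu},\qquad\xi_{iu}=\sum_{j\in J_{iu}}b_j\varepsilon_j,
\]
\[
\sum_{j\in J_{iu}}b_j^2\le\frac C{n_{iu}},\qquad |R_{iu}|+\max_{j\in J_{iu}}|b_j|\le\frac{C\eta}{\sqrt{qn_{iu}}}.
\]
The sets $J_{iu}$ are disjoint. Given $\mathcal G$, the $b_j$ and $R_{iu}$ are fixed, and the $\varepsilon_j$ are independent, centered and bounded by one. Under Option~II, the computation takes polynomial time.
\end{lemma}

\begin{lemma}[Votes]\label{lem:vote}
Let $D\ge1$ in~\eqref{eq:score}.
\begin{itemize}
\item[(a)] Suppose the $V_i$ are independent and $\Pp(V_i=1)\le\frac12e^{-2\omega_i}$ whenever $a_i>0$. With probability at least $1-|\cT|e^{-D}$, every $V'$ that differs from $V$ in at most $f$ places has $\Psi(V',a)\le f$.
\item[(b)] Suppose $V_i+V_i'\ge1$ and $a_i\le4B\sqrt N$ for all $i$, and $\Psi(V,a),\Psi(V',a)\le f$. For an integer $h\ge0$, put $g=2f+h$ and $L=\sqrt{\log(e+f/(h+1))}$. There is a set $S$ with $|S|\le g$ such that, for all $\lambda\in[0,\infty)^m$,
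\[
\sum_{i\notin S}\lambda_ia_i\le CL\big\{\sqrt D\|\lambda\|_2+(g-|S|)\|\lambda\|_\infty\big\}.
\]
\end{itemize}
\end{lemma}

\begin{lemma}[Coupling]\label{lem:couple}
Let two random instances satisfying Assumption~\ref{asA} be defined on one probability space, each with data that follow~\eqref{eq:model} given that instance. Suppose that, with probability at least $1/4$, the data sets differ at no more than $2f$ workers and the two contrasts are at distance at least $2t$. Then $\cR_{kl}(f)\ge t$.
\end{lemma}

\subsubsection*{Proof of Lemma~\ref{lem:local}}
\begin{proof}
\textbf{Step 1: Pairing.}
At worker $i$, take independent $x\sim P_{iu}$ and $x'\sim P_{iw}$. Set $X=\pm(x-x')$ with a fair random sign, and let $y$ indicate the plus sign. Put $\beta=\bt_u^\star-\bt_w^\star$ and $\sigma(t)=1/(1+e^{-t})$. The density of $(x,x')$ relative to that of the exchanged pair is $e^{\ip\beta{x-x'}}$. Therefore
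\[
\Pp(y=1\mid X)=\sigma(\ip\beta X).
\]
Let $\mu_u,\mu_w$ be the two means. Jensen's inequality gives $dP_{iu}/dP_{iw}\le e^{\ip\beta{x-\mu_w}}$. Cauchy--Schwarz and (A2) then give $\|\mu_u-\mu_w\|_2\le C$. Thus $X$ is centered and sub-Gaussian with bounded variance proxy, and $\E XX^\top\succeq2\kappa^{-1}I$.

By the Paley--Zygmund inequality and the sub-Gaussian tail bound, for every unit vector $e$ and all $\|b\|_2,\|b'\|_2\le3B$,
\begin{equation}\label{eq:sb}
\Pp\big(|\ip eX|\ge c,\ |\ip bX|\le C,\ |\ip{b'}X|\le C\big)\ge c.
\end{equation}

\noindent\textbf{Step 2: Debiasing.}
Suppose that $2r$ disjoint pairs are available, with $r\ge Cs\Lambda$. We use the binary case of \citet[Theorem~1]{Tian}. It assumes a centered sub-Gaussian design in $\R^p$ with covariance bounded below, and an $s$-sparse coefficient vector of bounded norm. If $r\ge Cs\log p$, the logistic Lasso then has $\ell_2$ error at most $C\sqrt{s\log(p)/r}$ with probability at least $1-C/p$.

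Apply this to the first $r$ pairs, with sparsity $2s$, after appending independent standard normal features until $p=\lceil CdN^2/\delta\rceil$. Keep the $2s$ largest of the original coordinates. With probability at least $1-\delta/(4N^2)$, the result $\tilde\beta$ has $\|\tilde\beta-\beta\|_2\le C\sqrt{s\Lambda/r}\le B$.

For the other $r$ pairs, choose vectors $Q_j\in\R^d$, using only $\tilde\beta$ and the $X_j$, such that
\begin{gather*}
\Big\|\frac1r\sum_j\sigma'(\ip{\tilde\beta}{X_j})Q_jX_j^\top-I\Big\|_{\max}\le C\sqrt{\Lambda/r},\\
\max_j\|Q_j\|_\infty\le C\sqrt\Lambda,\qquad\max_{v\in\cV}\frac1r\sum_j\ip v{Q_j}^2\le C.
\end{gather*}
This is a convex feasibility problem; take $Q_j=0$ if it has no solution. By~\eqref{eq:sb}, $H=\E[\sigma'(\ip{\tilde\beta}X)XX^\top\mid\tilde\beta]\succeq cI$. Bernstein's inequality and union bounds show that, with probability at least $1-\delta/(4N^2)$, the choice $Q_j=H^{-1}X_j$ is feasible and $r^{-1}\sum_j\ip{X_j}{\tilde\beta-\beta}^2\le Cs\Lambda/r$.

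Define $\hat\beta=\tilde\beta+r^{-1}\sum_jQ_j\{y_j-\sigma(\ip{\tilde\beta}{X_j})\}$ and $\varepsilon_j=y_j-\sigma(\ip\beta{X_j})$. Taylor's formula gives $\hat\beta-\beta=r^{-1}\sum_jQ_j\varepsilon_j+R$, where $R$ does not involve the $y_j$, and
\[
\|R\|_\infty\lesssim\sqrt{\Lambda/r}\,\|\tilde\beta-\beta\|_1+\frac{\sqrt\Lambda}r\sum_j\ip{X_j}{\tilde\beta-\beta}^2\lesssim\frac{s\Lambda^{3/2}}r.
\]
Since $\|v\|_1\le2\sqrt s$, we get $|\ip vR|\lesssim(s\Lambda)^{3/2}/r$ and $|\ip v{Q_j}|\lesssim\sqrt{s\Lambda}$.

\medskip\noindent\textbf{Step 3: Combining the pairs.}
Call class $w$ heavy if $n_{iw}\ge n_i/(2q)$. Heavy classes hold at least half of the worker's observations. Let $\pi_w$ be the share of $w$ among them, so that $1/(2q)\le\pi_w\le2n_{iw}/n_i$.

For every held class $u$ and every heavy $w\ne u$, compute $\hat\beta_{uw}$ from fresh observations, with $r_{uw}=\lfloor\pi_wn_{iu}/8\rfloor$. Class $u$ supplies at most $n_{iu}/4$ observations in the first position and $n_{iu}/2$ in the second, so there are enough. Assumption~\ref{asB} gives $r_{uw}\ge\pi_wn_{iu}/16\ge Cs\Lambda$. Set
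\[
Y_{iu}=\sum_{w\ne u}\pi_w\hat\beta_{uw},\qquad o_i=-\sum_w\pi_w\bt_w^\star,
\]
with both sums over heavy classes. The coefficients are $b_j=\pi_w\ip v{Q_j}/r_{uw}$. Hence $\sum b_j^2\lesssim\sum_w\pi_w^2/r_{uw}\lesssim1/n_{iu}$, $|b_j|\lesssim\sqrt{s\Lambda}/n_{iu}$ and $|R_{iu}|\lesssim q(s\Lambda)^{3/2}/n_{iu}$. These imply the stated bounds.

Let $\mathcal G$ be generated by all pilot estimates and all second-half vectors $X_j$. A union bound over at most $N^2$ binary problems gives $\mathcal E$.
\end{proof}

\subsubsection*{Proof of Lemma~\ref{lem:vote}}
\begin{proof}
(a) With $\tau_i=\min(\tau,\omega_i)$,
\[
\log\E e^{\tau_iV_i}\le\tfrac12e^{-2\omega_i}\tau_ie^{\tau_i}\le\tfrac12\tau_ie^{-\omega_i}.
\]
Markov's inequality and a union bound give $\Pp(\Psi(V,a)>0)\le|\cT|e^{-D}$. Changing one vote changes $\Psi$ by at most one.

(b) Adding the two score inequalities gives, for all $\tau\in\cT$,
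\begin{equation}\label{eq:add}
\sum_i\min(\tau,\omega_i)(1-e^{-\omega_i})\le2f\tau+2D.
\end{equation}
Put $\gamma=(h+\frac12)/(g+1)$, so that $(1-\gamma)(g+1)=2f+\frac12$. Let $A'=\sqrt{\log(e/\gamma)/c_0}\ge1$ and $A=2A'/c_0\le CL$. We always have $1-e^{-\omega_i}\ge\frac{c_0}2\min(1,a_i)$, and we have $1-e^{-\omega_i}\ge1-\gamma$ if $a_i\ge A'$. Consequently,
\[
1-e^{-\omega_i}\ge(1-\gamma)\min(1,a_i/A),\qquad\omega_i(1-e^{-\omega_i})\ge c_0^2a_i^2/2.
\]
Order the workers so that $a_1\ge\dots\ge a_m$. Let $j$ be the largest index with $\sum_{i\le j}\min(1,a_i/A)<g+1$, and put $S=\{i\le j:a_i\ge A\}$. Then
\[
|S|\le g,\qquad\sum_{i\le j,\ i\notin S}a_i\le A(g+1-|S|).
\]

We claim that $\sum_{i>j}a_i^2\le CD$. This is clear if $j=m$ or $a_{j+1}<m^{-1/2}$. Otherwise choose $\tau\in\cT$ with $\tau\le\omega_{j+1}<2\tau$. The first $j+1$ terms of~\eqref{eq:add} sum to at least $(2f+\frac12)\tau$. In each later term, $\min(\tau,\omega_i)\ge\omega_i/2$. Therefore
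\[
\frac\tau2+\frac{c_0^2}4\sum_{i>j+1}a_i^2\le2D.
\]
Since $c_0a_{j+1}^2<2\tau$, the claim follows. Thus
\[
\sum_{i\notin S}\lambda_ia_i\le A(g+1-|S|)\|\lambda\|_\infty+C\sqrt D\|\lambda\|_2,
\]
and $\|\lambda\|_\infty\le\sqrt D\|\lambda\|_2$ completes the proof.
\end{proof}

\subsubsection*{Proof of Lemma~\ref{lem:couple}}
\begin{proof}
On the stated event, split the workers whose data differ into two groups of size at most $f$. Form a hybrid data set that follows the first instance on one group and the second instance on the other.

Under either instance, the adversary draws the other instance and its data from the conditional law. It then makes at most $f$ workers run the protocol on the hybrid data. With the same coins, the output is the same in both cases, and it is at distance at least $t$ from one of the two contrasts. So for one of the two priors, and hence for some fixed instance, the error is at least $t$ with probability at least $1/8>0.1$.
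\end{proof}

\subsection{Proofs of Theorem~\ref{thm:lower} and Corollary~\ref{cor:support}}
\begin{proof}[Proof of Theorem~\ref{thm:lower}]
\textbf{Step 1: A dual vector.}
Let $S$ attain $\rho=\rho_{kl}(2f,D_0)$, and put $g=2f-|S|$. Suppose first that $\rho<\infty$. Consider matrices with zero row sums that are supported on $\{(i,u):i\notin S,\ n_{iu}>0\}$. On this space, $\sqrt{D_0}\|\lambda\|_2+g\|\lambda\|_\infty$ is a norm. Duality for the minimum-norm problem gives $z\in\R^K$ with $z_k-z_l=\rho$ such that $\sum_{i,u}F_{iu}z_u$ is at most the norm of $F$, for every $F$ in the space.

Take rows proportional to $n_{iu}(z_u-\bar z_i)$. This shows that, for all $\lambda\ge0$,
\[
\sum_{i\notin S}\lambda_ia_i(z)\le\sqrt{D_0}\|\lambda\|_2+g\|\lambda\|_\infty.
\]
The right side is the support function of the sum of an $\ell_2$ ball and an $\ell_1$ ball. So $(a_i(z))_{i\notin S}=b+b'$ with $\|b\|_2\le\sqrt{D_0}$ and $\|b'\|_1\le g$. If $\rho=\infty$, instead let $z$ indicate the classes connected to $k$ after $S$ is removed, and take $b=b'=0$.

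Let $I_1=\{i\notin S:|b_i'|>|b_i|\}$, and let $I_2$ contain the other workers outside $S$. Truncating $z$ to $[z_l,z_k]$ increases no $a_i(z)$. After truncating, scaling and shifting, we have, for a small constant $\epsilon\le1/16$,
\[
z_k-z_l=t:=\epsilon\min(1,\rho),\quad z_K=0,\quad\|z\|_\infty\le t,
\]
\[
\sum_{i\in I_1}a_i(z)\le2\epsilon g,\qquad\sum_{i\in I_2}a_i(z)^2\le4\epsilon^2D_0.
\]

\noindent\textbf{Step 2: Hard instances.}
By the Varshamov--Gilbert bound, there are $M\ge4$ unit vectors that are $s$-sparse and at mutual distance at least $\frac12$, with $\log M\ge cD_0$. For each such $v$, take $\bT^\star=vz^\top$ and $\nu_i=N(-\bar z_iv,I)$. Then $P_{iu}=N((z_u-\bar z_i)v,I)$, and Assumption~\ref{asA} holds. Between any two of these instances, the data of worker $i$ have Kullback--Leibler divergence at most $2a_i(z)^2$. Their total variation distance is therefore at most $a_i(z)$.

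\medskip\noindent\textbf{Step 3: Coupling.}
Draw $v$ uniformly, and generate the data of $I_2$. Draw $v'$ independently from the posterior law of $v$ given these data. The same data then follow the model given $v'$ as well. By Fano's inequality, for small $\epsilon$,
\[
\Pp(v'\ne v)\ge1-\frac{8\epsilon^2D_0+\log2}{\log M}\ge\frac38.
\]
Given $(v,v')$, generate the two data sets of each remaining worker by a maximal coupling, independently of everything else. The expected number of workers in $I_1$ whose data differ is at most $2\epsilon g$. This number exceeds $g$ with probability at most $1/8$.

So with probability at least $1/4$, the data differ at no more than $|S|+g=2f$ workers and the contrasts are at least $t/2$ apart. Lemma~\ref{lem:couple} gives $\cR_{kl}(f)\ge t/4$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:support}]
The first statement follows from the $\ell_\infty$ bound of Theorem~\ref{thm:upper}. For the second, repeat the preceding proof with $\log d$ in place of $D_0$ and with $v$ uniform on $\{e_1,\dots,e_d\}$. When $v\ne v'$, the two contrasts have different supports. The common output in the proof of Lemma~\ref{lem:couple} is then wrong for one of them.
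\end{proof}

\subsection{Proof of Theorem~\ref{thm:small}}
\begin{proof}
\textbf{Step 1: Discretization.}
Let $\Omega_0\subset\Omega$ approximate every element of $\Omega$ within $\epsilon=c\delta/\sqrt N$ in each column, with $\log|\Omega_0|\lesssim Ks\Lambda$. Replace $\bT^\star$ by its approximation and keep the $\nu_i$. By (A2), the Kullback--Leibler divergence is at most $\kappa\epsilon^2/2$ per observation.

Hence the law of the data changes by at most $\delta/2$ in total variation, and~\eqref{eq:sb} persists with its lower bound halved. By~\eqref{eq:floor}, the change in the contrasts is negligible. It suffices to treat $\bT^\star\in\Omega_0$ with failure probability $\delta/2$.

\medskip\noindent\textbf{Step 2: Votes.}
Fix distinct $\bT,\bT'\in\Omega_0$, with difference $\Delta=\bT'-\bT$, and put
\[
a_i^2=\frac1{2n_i}\sum_{u,w}n_{iu}n_{iw}\|\Delta_u-\Delta_w\|_2^2\le4B^2N.
\]
A uniformly random maximal matching of the worker's observations has $\E\sum_{\text{pairs}}\|\Delta_u-\Delta_w\|_2^2\ge a_i^2$, where $u,w$ are the labels of a pair. Fix a matching that attains this inequality, chosen from the labels alone.

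For a pair $(x,x')$ with labels $(u,w)$, let $p=\sigma(\ip{\bt_u-\bt_w}{x-x'})$, and define $p'$ from $\bT'$ in the same way. Draw a random sign with conditional mean
\[
\operatorname{sign}(p'-p)\big(1-\tfrac{p+p'}2\big).
\]
Suppose $\bT$ is true. Given the unordered pair $\{x,x'\}$, each ordering has probability equal to its value of $p$, and reversing the order replaces $(p,p')$ by $(1-p,1-p')$. So the sign has conditional mean $-|p'-p|/2$. By~\eqref{eq:sb}, the mean of the $j$th sign is at most $-\mu_j$, where $\mu_j=c\|\Delta_u-\Delta_w\|_2\le\frac12$. Note that $\|\mu\|_2\ge ca_i$.

Let $V_i(\bT,\bT')$ be the likelihood ratio test between independent signs with means $-\mu_j$ and with means $+\mu_j$. It equals one when it favours the latter, and ties are broken by a fair coin. The construction is antisymmetric, so we can set $V_i(\bT',\bT)=1-V_i(\bT,\bT')$.

The test is monotone in the signs. Its error probability is therefore at most $(1-\mathrm{TV})/2$, where $\mathrm{TV}$ is the total variation distance between the two product laws. \citet{Kon} proves that this distance is at least a universal constant times the smaller of one and the $\ell_2$ norm of the marginal distances. Thus $\mathrm{TV}\ge c\min(1,\|\mu\|_2)$. The Bhattacharyya bound also gives $1-\mathrm{TV}\le\prod_j\sqrt{1-\mu_j^2}\le e^{-\|\mu\|_2^2/2}$. So the hypothesis of Lemma~\ref{lem:vote}(a) holds for small $c_0$.

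\medskip\noindent\textbf{Step 3: Estimation.}
Use $D=\log(2|\Omega_0||\cT|/\delta)\lesssim Ks\Lambda$ in the score. Let $\widehat\bT$ minimize $\max_{\bT'\ne\bT}\Psi(V(\bT,\bT'),a)$ over $\Omega_0$. With probability at least $1-\delta/2$, this maximum is at most $f$ at $\bT^\star$, and hence at $\widehat\bT$.

If these two matrices differ, Lemma~\ref{lem:vote}(b) applies to their votes against each other. Applying~\eqref{eq:flow} to $z=\Delta^\top v$ for unit vectors $v$ gives $\|\Delta_k-\Delta_l\|_2\le\sum_i\lambda_ia_i$. The bound~\eqref{eq:upper} follows as before.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:many}}
\begin{proof}
Put $M=K-2$ and $f=\lfloor M/4\rfloor$. For each $u\in\{2,\dots,K-1\}$, form a branch of $M+1$ workers. One large worker holds $M^2n$ observations from each of the classes $1$ and $u$. Each of $M$ small workers holds $n$ observations from each of the classes $u$ and $K$.

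Removing $3f$ workers leaves at least $M/4$ branches intact. Spreading the flow evenly over them gives $\|\lambda\|_\infty\lesssim M^{-2}n^{-1/2}$ and $\|\lambda\|_2\lesssim M^{-1}n^{-1/2}$. Hence $\rho_{1K}(3f,D_0)\lesssim\sqrt{D_0}/(M\sqrt n)$. It remains to prove $\cR_{1K}(f)\gtrsim b$, where $b=(Mn)^{-1/2}$.

Take $\bt_u^\star=\vartheta_ue_1$. Let $\vartheta_1=0$ in the first instance and $\vartheta_1=t:=b/8$ in the second. In both, let $\vartheta_2,\dots,\vartheta_{K-1}$ be independent and uniform on $[-b,b]$. Use $\nu_i=N(0,I)$ for small workers and $\nu_i=N(-\vartheta_1e_1,I)$ for large ones.

In branch $u$, the data $Z_u$ of the small workers depend only on $\vartheta_u$, so they have the same law in both instances. The data of the large worker depend only on $\vartheta_u-\vartheta_1$. The two laws of $(Z_u,\vartheta_u-\vartheta_1)$ are at total variation distance at most
\[
\frac t{2b}+\frac{t\sqrt{Mn}}2=\frac18.
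\]
The first term compares the two uniform laws. The second compares the conditional Gaussian laws of $Z_u$.

Couple the branches independently, with $Z_u$ always equal and with $\vartheta_u-\vartheta_1$ coupled maximally given $Z_u$. The data of each large worker can then be made equal with probability at least $7/8$. Since $2f\ge M/4$, Markov's inequality shows that at most $2f$ workers differ with probability at least $\frac12$. Lemma~\ref{lem:couple} gives $\cR_{1K}(f)\ge t/2$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:poly}}
\begin{proof}
The interquartile mean of values $y_j$ with weights $\pi_j$ is odd and translation equivariant. It has two further properties.
\begin{itemize}
\item[(P1)] Replacing $y$ by $y'$ changes it by at most $2\sum_j\pi_j|y_j-y_j'|$.
\item[(P2)] Replacing entries of total weight $\epsilon\le\frac18$ arbitrarily changes it by at most $32\epsilon\sum_j\pi_j|y_j|$.
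\end{itemize}
The first holds because $\int|Q-Q'|\le\sum_j\pi_j|y_j-y'_j|$. For the second, quantile levels move by at most $\epsilon$. So the change is at most $2\epsilon\{Q(\frac78)-Q(\frac18)\}$, and Markov's inequality applies.

Condition on $\mathcal G$, work on $\mathcal E$, and fix $v$. Put $\varsigma=n_{\min}^{-1/2}$ and $\bar\phi=\|\phi\|_\infty$. By equivariance, we may take the target to be zero and the uncorrupted report for $e=(u,w)$ to be $\zeta_{ie}=\xi_{iu}+R_{iu}-\xi_{iw}-R_{iw}$. It has $\E\zeta_{ie}^2\le C_1^2\varsigma^2$ for a constant $C_1$.

\medskip\noindent\textbf{Step 1: Uncorrupted statistics.}
Let $T^0$ and $T_e^0$ denote the estimates before the attack, and put
\[
X_e=\sum_iF_{ie}|\zeta_{ie}|,\quad G_1=\sum_PF_P\Big|\sum_{e\in P}T_e^0\Big|,\quad G_2=\sum_e(X_e-2C_1\varsigma F_e)_+.
\]
By (P1), each of $T^0,G_1,G_2$ is $4|F_{iu}|$-Lipschitz in $\xi_{iu}$. The corresponding Doob martingale increment is conditionally sub-Gaussian with variance proxy $CF_{iu}^2/n_{iu}$. So with probability at least $1-\delta/2$, for all $v$, each statistic is within $C\sqrt{\log(|\cV|/\delta)}\|\lambda\|_2$ of its mean.

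We next bound the means. For independent centered summands $U_j$, the Wasserstein form of the Berry--Esseen theorem bounds the $W_1$ distance from $\sum_jU_j$ to a Gaussian of equal variance by $C\sum_j\E|U_j|^3/\sum_j\E U_j^2$. So $\xi_{iu}+R_{iu}$ is within $C\eta/\sqrt{qn_{iu}}$ of a centered Gaussian. With Gaussian inputs, $T^0$ and $T_e^0$ have mean zero by oddness. Hence
\[
|\E T^0|+\sum_eF_e|\E T_e^0|\lesssim\eta\|\lambda\|_1\lesssim\|\lambda\|_2.
\]
By (P1) and the Efron--Stein inequality, $\operatorname{Var}T_e^0\lesssim\varsigma^2\bar\phi/F_e$. The estimate $T^0_{(u,w)}$ uses only cells $(i,u)$ with $F_{iu}>0$ and cells $(i,w)$ with $F_{iw}<0$. The estimates along a path are therefore independent, and Cauchy--Schwarz gives
\[
\E G_1\le C\|\lambda\|_2+\Big(\sum_eF_e\operatorname{Var}T_e^0\Big)^{1/2}\lesssim\|\lambda\|_2+\varsigma K\bar\phi^{1/2}.
\]
Finally, $\E X_e\le C_1\varsigma F_e$ and $\operatorname{Var}X_e\le C_1^2\varsigma^2\bar\phi F_e$. The inequality $(x-b)_+\le x^2/(4b)$ for $b>0$ yields $\E G_2\lesssim K^2\varsigma\bar\phi$.

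\medskip\noindent\textbf{Step 2: Effect of the attack.}
Let $\epsilon_e$ be the Byzantine weight in $T_e$, so that $\sum_eF_e\epsilon_e\le f\bar\phi$. Paths through a pair with $\epsilon_e>\frac18$ have total weight at most $8f\bar\phi\le\frac18$. By (P2), corrupting their sums changes the estimate by at most $256f\bar\phi G_1$.

By (P1) and (P2), corrupting the remaining path sums adds at most
\[
64\sum_{e:\,\epsilon_e\le1/8}\epsilon_eX_e\lesssim\varsigma f\bar\phi+G_2.
\]
Thus $|T(v)|\lesssim|T^0|+f\bar\phi G_1+\varsigma f\bar\phi+G_2$. Since $f\bar\phi\le1$, we have $fK\bar\phi^{3/2}\le(f+K^2)\bar\phi$. The bound now follows from Step~1.

Under Option~II, the computation consists of Lasso fits, convex programs of polynomial size, a path decomposition and sorting.
\end{proof}

\end{document}
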